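\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\mb}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\sphere}{\mathbb S^{k-1}}
\newcommand{\phihat}{\widehat{\varphi}}
\newcommand{\abar}{\bar{\mb a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\soft}[1]{\mathrm{SOFT}_{\lambda}\left[#1\right]}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On the Local Minima of Sphere-Constrained\\
Sparse Blind Deconvolution: A One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse blind deconvolution asks for a short kernel $\mb a_0$ and a sparse signal $\mb x_0$, given only $\mb a_0\circledast\mb x_0$. For an idealized objective on the sphere with sparsity weight $\lambda$, Zhang, Lau, Kuo, Cheung, Pasupathy and Wright proved that each nontrivial local minimum is a signed, normalized shift truncation of $\mb a_0$, provided certain Gram matrices lie within $\lambda^2/6$ of the identity in operator norm. This paper gives an elementary proof of their theorem. We differentiate twice along a single great circle and add two scalar inequalities. No eigenvalue estimate, matrix perturbation bound or analysis of support boundaries is needed. The argument uses only that simultaneously active truncations have inner product at most $\lambda^2$ in absolute value. Under this weaker condition we list all nontrivial local minima, and we show that its constant cannot be increased.
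\end{abstract}

\section{Introduction}
In blind deconvolution one observes $\mb y=\mb a_0\circledast\mb x_0$ and knows neither factor. Many pairs explain the same observation, so some structure must be assumed. A common model, which arises in microscopy, spike sorting and image deblurring, takes the kernel $\mb a_0$ to be short and the activation $\mb x_0$ to be \emph{sparse}.

Zhang et al.\ \cite{ZLK} fit this model by minimizing a Lasso-type cost over kernels of unit norm. Their main result \cite[Theorem 2.1]{ZLK} describes the local minima of a simplified cost when $\mb x_0$ is one spike. Its proof cuts the sphere into regions on which the cost is quadratic. On each region it bounds the Lagrange multiplier of a stationary point, orthogonalizes the active shift truncations using a perturbation bound for the inverse matrix square root, and compares the multiplier with an eigenvalue. Points on the boundary of a region receive a separate argument, based on a lemma on the continuity of the gradient.

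We know of no other proof of that theorem. Later papers treat random activations, with an $\ell^4$ objective \cite{ZKW} or with a smoothed penalty on a larger sphere \cite{KLZW}. They locate minima approximately and on part of the sphere, so they do not contain it. The simplified cost is also, up to an affine change, the sparse PCA objective of \cite[Eq.~(8)]{JNRS}. For sums of functions of \emph{orthogonal} coordinates, local optima can be found through a hidden convexity \cite{BRV}, but shift truncations are in general not orthogonal.

In this paper we prove the theorem by calculus in one variable. Starting from a local minimum, we rotate toward any one active truncation. The vanishing of the first derivative gives an identity. Multiplied by two different scalars, it gives two inequalities, and their sum violates the second derivative test.

Some ingredients are borrowed. The plan of playing the first-order condition against the second-order one is that of \cite{ZLK}. That saddle points should curve downward toward the participating shifts or atoms is a theme of \cite{ZKW,KLZW,LQK,QZL}. That nearly orthogonal vectors become obtuse when a common component is removed is familiar from Johnson-type bounds for codes. Our contribution is the pair of inequalities \eqref{eq:two}, together with the one-sided comparison \eqref{eq:touch}, which makes region boundaries irrelevant.

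Section 2 states the theorem and explains the argument. Section 3 gives two complements, on which the theorem does not depend, and Section 4 comments on scope. The whole proof of the theorem is in Appendices A and B, and it uses no result from the literature.

Vectors are indexed from $0$, and $\mb e_0,\dots,\mb e_{m-1}$ is the standard basis of $\R^m$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $\ell^p$ norm, $z_+=\max\{z,0\}$, and $\soft{z}=\sign(z)(|z|-\lambda)_+$.

\section{Shift Truncations and Global Geometry}
Let $k\le m$. The map $\mb\iota:\R^k\to\R^m$ appends zeros, its adjoint $\mb\iota^*$ retains the first $k$ entries, and $\widetilde{\mb a}=\mb\iota\mb a$. Convolution is circular, and $s_\tau[\mb v](n)=\mb v((n-\tau)\bmod m)$ is the cyclic shift. As in \cite{ZLK}, the kernel is normalized, $\mb a_0\in\sphere$, and the weight $\lambda$ is positive.\footnote{The normalization is a convention of \cite{ZLK}. It is used in the proof of Theorem 2.1 there, although it is not repeated in the statement. Lemma \ref{lem:limits}(ii) shows that the theorem is false without it.}

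\subsection{Shifts and the Simplified Objective}
Shifting $\mb a_0$ one way and $\mb x_0$ the other leaves $\mb y$ unchanged. What remains of a shifted kernel in a window of length $k$ is a \emph{shift truncation},
\begin{equation}
\mb v_i\doteq\mb\iota^*s_{-i}[\widetilde{\mb a_0}],\qquad i=0,\dots,m-1 .
\end{equation}
Clearly $\|\mb v_i\|_2\le1$. The objective of \cite{ZLK} comes from the Lasso cost by taking $\mb x_0=\mb e_0$ and replacing $\|\widetilde{\mb a}\circledast\mb x\|_2^2$ with $\|\mb x\|_2^2$:
\begin{equation}\label{eq:phihat}
\phihat(\mb a)\doteq\min_{\mb x\in\R^m}\ \tfrac12\|\widetilde{\mb a_0}\|_2^2+\tfrac12\|\mb x\|_2^2-\ip{\widetilde{\mb a}\circledast\mb x}{\widetilde{\mb a_0}}+\lambda\|\mb x\|_1 .
\end{equation}
Let $\mb x^\star(\mb a)$ be the unique minimizer, and call the indices in its support \emph{active} at $\mb a$. Put
\begin{equation}
\mathcal I=\{\supp\mb x^\star(\mb a)\mid\mb a\in\sphere\},\qquad
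\mathcal R_{\mb 0}=\{\mb a\in\sphere\mid\mb x^\star(\mb a)=\mb 0\}.
\end{equation}

\subsection{Global Geometry along Great Circles}
We can now state the result of Zhang et al.

\begin{theorem}[{\cite[Theorem 2.1]{ZLK}}]\label{thm:main}
For nonempty $I\in\mathcal I$, let $\mb W_I$ be the matrix with columns $\mb v_i/\|\mb v_i\|_2$, $i\in I$. Assume that $\lambda<1$ and that
\begin{equation}\label{eq:gram}
\|\mb W_I^*\mb W_I-\mb I\|<\lambda^2/6\qquad\text{for all nonempty }I\in\mathcal I .
\end{equation}
Let $\abar$ be a local minimum of $\phihat$ on $\sphere$. Then either $\abar\in\mathcal R_{\mb 0}$ and $\abar$ is a global maximum, or there are a shift $\tau$ and a sign $\sigma\in\{\pm1\}$ with\footnote{The display for $\abar$ in \cite{ZLK} names the shift once $\tau$ and once $-\tau$. We keep the name that agrees with the formula for $\mb x^\star(\abar)$.}
\begin{equation}\label{eq:conclusion}
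\abar=\sigma\,\frac{\mb\iota^*s_\tau[\widetilde{\mb a_0}]}{\|\mb\iota^*s_\tau[\widetilde{\mb a_0}]\|_2},\qquad
\mb x^\star(\abar)=\sigma\,\soft{\|\mb\iota^*s_\tau[\widetilde{\mb a_0}]\|_2}s_{-\tau}[\mb x_0].
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The proof takes from \eqref{eq:gram} only the \emph{pairwise condition}
\begin{equation}\label{eq:pair}
|\ip{\mb v_i}{\mb v_j}|\le\lambda^2\qquad\text{whenever $i\ne j$ are active at a common point of }\sphere .
\end{equation}
The level $\lambda^2$ has a direct meaning. After a choice of signs, each active truncation has a component larger than $\lambda$ along $\abar$. For two of them, these components alone contribute more than $\lambda^2$ to the inner product, so the components tangent to the sphere must form an obtuse angle. Rotating toward one active truncation therefore moves away from all the others. The proof shows that when the gain and the losses cancel to first order, the cost falls to second order.

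\section{Further Extensions}
This section looks at the pairwise condition in its own right. Minimizing over $\mb x$ (Appendix \ref{app:notation}) gives
\begin{equation}\label{eq:F}
\phihat(\mb a)=\tfrac12\|\mb a_0\|_2^2-F(\mb a),\qquad
F(\mb a)\doteq\tfrac12\sum_{i=0}^{m-1}\bigl(|\ip{\mb v_i}{\mb a}|-\lambda\bigr)_+^2,
\end{equation}
and $i$ is active at $\mb a$ exactly when $|\ip{\mb v_i}{\mb a}|>\lambda$. In this form, $F$ and \eqref{eq:pair} make sense for any vectors $\mb v_i$.

\subsection{A Complete List of Local Minima}
The convolutional structure is not needed, and the conclusion has a converse.

\begin{lemma}\label{lem:list}
Let $\lambda>0$, and let $\mb v_0,\dots,\mb v_{m-1}\in\R^k$ be any vectors satisfying \eqref{eq:pair}. The local maxima of $F$ on $\sphere$ at which $F>0$ are exactly the points $\pm\mb v_i/\|\mb v_i\|_2$ with $\|\mb v_i\|_2>\lambda$. Each is strict, and has $i$ as its only active index.
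\end{lemma}

\begin{proof}
See Appendix \ref{app:list}.
\end{proof}

For deconvolution, this means that a truncation produces a nontrivial local minimum precisely when its norm exceeds $\lambda$. Since the vectors are arbitrary, kernels in two or more dimensions are covered as well.

\subsection{Limits on the Hypotheses}
Two examples show what cannot be relaxed.

\begin{lemma}\label{lem:limits}
\emph{(i)} For every $C>1$ there are $\lambda\in(0,1)$ and a unit kernel $\mb a_0$ such that $|\ip{\mb v_i}{\mb v_j}|\le C\lambda^2$ for all $i,j$, but no global minimum of $\phihat$ lies in $\mathcal R_{\mb 0}$ or is a multiple of a shift truncation.

\emph{(ii)} For every $\lambda\in(0,1)$ there is a kernel with $\|\mb a_0\|_2>1$ that satisfies \eqref{eq:gram}, but for which $\phihat$ has a local minimum outside $\mathcal R_{\mb 0}$ that is not a multiple of a shift truncation.
\end{lemma}

\begin{proof}
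See Appendix \ref{app:limits}.
\end{proof}

Thus $1$ is the best absolute constant in \eqref{eq:pair}. The example in (i) takes $\lambda$ near $1$ when $C$ is near $1$, so it leaves room for a better bound at a fixed value of $\lambda$.

\section{Discussions}
The geometry found in \cite{ZLK} can be read off from inner products of pairs of truncations, however many are active, and one great circle is enough to see it. Like the original theorem, our results concern the surrogate $\phihat$ and a single spike. We make no claim about the full Lasso cost or about random activations. In the random case the $\mb v_i$ become windows of $\mb y$, many of which can be nearly parallel, so \eqref{eq:pair} is no longer a reasonable assumption. It would be interesting to know whether grouping such windows lets the same two inequalities shorten the analysis of \cite{KLZW}.

\appendix

\section{Notations}\label{app:notation}
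\textbf{Closed form of the objective.}
We derive the standard formula \eqref{eq:F}. Since $\widetilde{\mb a}\circledast\mb x=\sum_i x_i\,s_i[\widetilde{\mb a}]$ and $\ip{s_i[\widetilde{\mb a}]}{\widetilde{\mb a_0}}=\ip{\mb v_i}{\mb a}$, the minimization in \eqref{eq:phihat} separates over the entries of $\mb x$. The scalar function $x\mapsto\frac12x^2-zx+\lambda|x|$ has the unique minimizer $\soft{z}$, with value $-\frac12(|z|-\lambda)_+^2$. This gives \eqref{eq:F}, and
\begin{equation}\label{eq:xstar}
x_i^\star(\mb a)=\soft{\ip{\mb v_i}{\mb a}}.
\end{equation}
In particular an active index has $\mb v_i\neq\mb 0$, so $\mb W_I$ is well defined.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Every entry of a matrix is bounded in absolute value by its operator norm, and $\|\mb v_i\|_2\le1$. Hence \eqref{eq:gram} implies \eqref{eq:pair}. As $F\ge0$ vanishes on $\mathcal R_{\mb 0}$, all points of $\mathcal R_{\mb 0}$ are global maxima of $\phihat$.

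It remains to consider a local maximum $\abar$ of $F$ whose active set $I$ is nonempty. For $j\in I$, choose $\mb u_j=\pm\mb v_j$ so that
\[
c_j\doteq\ip{\mb u_j}{\abar}>\lambda,\qquad\text{and put}\qquad x_j\doteq c_j-\lambda>0 .
\]
Fix any $i\in I$ and let $J=I\setminus\{i\}$. We claim that $\mb u_i=c_i\abar$. Suppose not.

\medskip\noindent\textbf{The direction.}
Write $\mb u_i=c_i\abar+d_i\mb h$, where $d_i>0$ and $\mb h$ is a unit vector orthogonal to $\abar$. For $j\in J$ put $d_j\doteq-\ip{\mb u_j}{\mb h}$. Then $c_ic_j-d_id_j=\ip{\mb u_i}{\mb u_j}\le\lambda^2$ by \eqref{eq:pair}. Since $\lambda^2$ is smaller than both $\lambda c_j$ and $\lambda c_i$,
\begin{equation}\label{eq:obtuse}
d_id_j>x_ic_j\qquad\text{and}\qquad d_id_j>c_ix_j\qquad(j\in J).
\end{equation}
In particular $d_j>0$.

\medskip\noindent\textbf{Two derivatives.}
Let $\mb a(t)=\abar\cos t+\mb h\sin t$, and consider the smooth function
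\[
f(t)\doteq\tfrac12\sum_{j\in I}\bigl(\ip{\mb u_j}{\mb a(t)}-\lambda\bigr)^2 .
\]
For small $|t|$ we still have $\ip{\mb u_j}{\mb a(t)}>\lambda$ for all $j\in I$. The terms of $F$ with $j\notin I$ are nonnegative, so
\begin{equation}\label{eq:touch}
f(t)\le F(\mb a(t))\le F(\abar)=f(0).
\end{equation}
Therefore $f'(0)=0$ and $f''(0)\le0$. Because $\mb a'(0)=\mb h$ and $\mb a''(0)=-\abar$, these conditions read
\begin{align}
x_id_i&=\sum_{j\in J}x_jd_j,\label{eq:first}\\
\sum_{j\in I}d_j^2&\le\sum_{j\in I}x_jc_j.\label{eq:second}
\end{align}

\medskip\noindent\textbf{Two inequalities.}
The left side of \eqref{eq:first} is positive, so $J\ne\emptyset$. Multiply \eqref{eq:first} once by $d_i/x_i$ and once by $c_i/d_i$, and apply \eqref{eq:obtuse} to each term:
\begin{equation}\label{eq:two}
d_i^2=\sum_{j\in J}x_j\,\frac{d_id_j}{x_i}>\sum_{j\in J}x_jc_j,
\qquad\qquad
\sum_{j\in J}d_j^2>\sum_{j\in J}d_j\,\frac{c_ix_j}{d_i}=x_ic_i .
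\end{equation}
The sum of these two inequalities contradicts \eqref{eq:second}. This proves the claim.

\medskip\noindent\textbf{Local minima.}
We now have $\mb u_i=c_i\abar$, that is, $\abar=\sigma\mb v_i/\|\mb v_i\|_2$ for a sign $\sigma$. Any $j\in J$ would satisfy $\ip{\mb u_i}{\mb u_j}=c_ic_j>\lambda^2$, which \eqref{eq:pair} forbids. So $I=\{i\}$, and \eqref{eq:xstar} gives $\mb x^\star(\abar)=\sigma\,\soft{\|\mb v_i\|_2}\mb e_i$. As $\mb e_i=s_i[\mb x_0]$, this is \eqref{eq:conclusion} with $\tau=-i$.
\end{proof}

\section{Proof of Lemma \ref{lem:list}}\label{app:list}
\begin{proof}
The analysis of a local maximum of $F$ in Appendix \ref{app:main} uses no property of the $\mb v_i$ other than \eqref{eq:pair}. It shows that a local maximum with $F>0$ has a single active index $i$ and equals $\pm\mb v_i/\|\mb v_i\|_2$, with $\|\mb v_i\|_2=c_i>\lambda$.

Conversely, let $\|\mb v_i\|_2>\lambda$ and $\abar=\pm\mb v_i/\|\mb v_i\|_2$. Then $i$ is active near $\abar$. Take $j\ne i$. If $|\ip{\mb v_i}{\mb v_j}|>\lambda^2$, then by \eqref{eq:pair} the index $j$ is inactive wherever $i$ is active. Otherwise $|\ip{\mb v_j}{\abar}|\le\lambda^2/\|\mb v_i\|_2<\lambda$, and again $j$ is inactive near $\abar$. Hence $F(\mb a)=\frac12(|\ip{\mb v_i}{\mb a}|-\lambda)_+^2$ on a neighborhood of $\abar$ in $\sphere$. By the Cauchy--Schwarz inequality, $\abar$ is a strict local maximum.
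\end{proof}

\section{Proof of Lemma \ref{lem:limits}}\label{app:limits}
\begin{proof}
\textbf{(i) A constant kernel.}
Choose $\lambda\in(0,1)$ with $\lambda^2>\max\{1/2,1/C\}$. Take $k>1/(1-\lambda)$, $m=2k$ and $\mb a_0=k^{-1/2}(1,\dots,1)$. Then $|\ip{\mb v_i}{\mb v_j}|\le1\le C\lambda^2$. The nonzero $\mb v_j$ are distinct, and each is $k^{-1/2}$ times the indicator of an initial or final segment of $\{0,\dots,k-1\}$.

Since $\ip{\mb v_0}{\mb a_0}=1$ and $\ip{\mb v_1}{\mb a_0}=1-1/k>\lambda$, we have $F(\mb a_0)>\frac12(1-\lambda)^2$. No single term of $F$ exceeds $\frac12(1-\lambda)^2$. So the active set $I$ of any global maximum $\abar$ of $F$ has at least two elements, and in particular $\abar\notin\mathcal R_{\mb 0}$.

Suppose $\abar$ is a multiple of some $\mb v_i$. As $F$ is even, we may take the multiple to be positive. The function $F$ is continuously differentiable, so
\[
\nabla F(\abar)=\sum_{j\in I}\bigl(\ip{\mb v_j}{\abar}-\lambda\bigr)\mb v_j
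\]
is a multiple of $\abar$, and its nonzero entries are all equal. The coefficients in this sum are positive. Each active $\mb v_j$ has $\|\mb v_j\|_2^2>\lambda^2>1/2$, so its segment contains the position $\lfloor k/2\rfloor$. Because $|I|\ge2$, another position lies in some active segments but not in all. The entry of $\nabla F(\abar)$ there is positive and smaller than the entry at $\lfloor k/2\rfloor$, a contradiction.

\medskip\noindent\textbf{(ii) A kernel of large norm.}
Take $k=2$, $m=4$ and $\mb a_0=(L,\lambda)$ with $L$ large. The truncations are $(L,\lambda)$, $(\lambda,0)$, $(0,0)$ and $(0,L)$. Only the first and last can be active. Their normalized inner product is $\lambda/\sqrt{L^2+\lambda^2}$, so \eqref{eq:gram} holds for large $L$. Both are active at $(\cos\theta,\sin\theta)$ for $\theta\in[\pi/6,\pi/3]$, and uniformly on this interval
\[
F(\cos\theta,\sin\theta)=\tfrac12L^2+L\lambda\,q(\theta)+O(1),\qquad
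q(\theta)=\sin\theta\cos\theta-\sin\theta-\cos\theta .
\]
Now $q(\pi/4)=\frac12-\sqrt2>-0.92$, while $q(\pi/6)=q(\pi/3)=-\frac12-\frac{\sqrt3}{4}<-0.93$. For large $L$, the maximum of $F$ on this arc is therefore attained in its interior. That point is a local minimum of $\phihat$ outside $\mathcal R_{\mb 0}$, and no multiple of a truncation lies on the arc.
\end{proof}

\end{document}
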